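# Optimal polynomial corrections to the normal approximation of the Student distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest maximal error with which the Student survival function with $\nu\ge2$ degrees of freedom can be approximated, on the whole real line, by the normal survival function evaluated at a polynomial of degree at most $2k+1$. We show that an odd order $k$ never improves on the order $k-1$, and we determine the error up to universal constant factors for all $k$ and $\nu$. When $\nu\to\infty$ and $k/\nu\to\tau\in(0,\infty)$, a transition occurs at $\tau_*=0.1945\ldots$: the best approximation is eventually a survival function if $\tau<\tau_*$, and eventually fails to be one if $\tau>\tau_*$. We also find the exact asymptotic constants when either $k$ or $\nu$ is fixed.

## 1. Introduction

Let $\nu\ge2$. The Student $t_\nu$ distribution has density and survival function
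$$f_\nu(x)=\frac{c_\nu}{\sqrt\nu}\Big(1+\frac{x^2}{\nu}\Big)^{-\frac{\nu+1}2},\qquad S_\nu(a)=\int_a^\infty f_\nu(x)\,dx,\qquad\text{where } c_\nu:=\frac{\Gamma(\frac{\nu+1}2)}{\sqrt\pi\,\Gamma(\frac\nu2)}.$$
Write $\phi$ and $\Psi$ for their standard normal counterparts. Since Hotelling and Frankel (1938), a standard way to improve $S_\nu(a)\approx\Psi(a)$ has been to replace the end point $a$ of the Gaussian integral by a polynomial in $a$. We ask how accurate such a correction can be. The optimal error at order $k\ge0$ is
$$E_k(\nu):=\inf_{\deg P\le 2k+1}\ \sup_{a\in\mathbb R}\big|S_\nu(a)-\Psi(P(a))\big|,\tag{1}$$
where the coefficients of $P$ are real and may depend on $\nu$.

For $P(a)=a$, Pinelis (2015) bounded the error by $0.158\ldots/\nu$ when $\nu\ge4$, and showed that this constant is sharp; see also Shafiei and Saberali (2015). The closest work is Ouimet (2022). Its Theorem 1 gives explicit polynomials for $k=0,1,2,3$ and states maximal errors $O(\nu^{-k-1})$, with constants $0.1376\ldots$, $0.3530\ldots$ and $0.7581\ldots$ at the first three orders. Logarithmic end points, which fall outside (1), are treated by Wallace (1959) and by Gil, Segura and Temme (2020). We know of no earlier lower bound for (1), nor of an estimate for it that is uniform in $k$.

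Our first aim (Theorem 1) is to identify the orders that matter. We prove that $E_{k+1}(\nu)=E_k(\nu)$ for every even $k$. For instance, no cubic end point does better than the best linear one. Combined with our lower bounds, this shows that the order 1 and order 3 bounds in Ouimet (2022) cannot hold on the whole line for any choice of coefficients.

Our second aim (Theorem 2) is to determine $E_k(\nu)$ up to universal constants. For even $k\le0.1945\,\nu$, the answer is
$$E_k(\nu)\asymp\frac1{(k+1)\sqrt{\log(k+2)}}\binom{\nu}{k+1}^{-1}.$$

Our third aim (Theorems 3 and 4) is to describe the transition at the end of this range, and to find the exact constants when one parameter is fixed.

**Notation.** We write $u\lesssim v$ if $u\le Cv$ for a universal constant $C$, and $u\asymp v$ if $u\lesssim v\lesssim u$. For example, $c_\nu\asymp\sqrt\nu$. The letter $c$ denotes positive constants that may change from line to line, and $u\sim v$ means $u/v\to1$.

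## 2. Best normal approximations to the Student distribution

The change of variable $y=a/\sqrt\nu$ does not affect (1). Set
$$T(y):=S_\nu(\sqrt\nu\,y),\qquad G:=\Psi^{-1}\circ T,\qquad w(y):=(1+y^2)^{-\nu/2}.$$
Thus $G$ is the exact end point. We begin by measuring its singularities at $\pm i$, uniformly in $\nu$.

**Lemma 1 (The exact end point).** *For each $\nu\ge2$, there is a positive measure $\mu=\mu_\nu$ on $[1,\infty)$ such that*
$$G(y)=\sqrt\nu\int\frac{y}{t^2+y^2}\,d\mu(t),\qquad \int t^{-2}\,d\mu(t)\asymp1.\tag{2}$$
*For $0<\delta\le1$ and $y\in\mathbb R$, we have*
$$\mu([1,1+\delta])\asymp\int\frac{\delta^2\,d\mu(t)}{(t-1+\delta)^2}\asymp\frac{\delta}{\sqrt{\log(e/\delta)}},\tag{3}$$
$$w(y)\lesssim\phi(G(y))\lesssim(1+y^2)\,w(y).\tag{4}$$

Given $k$, let $K:=k+3/2$. For $s\in(0,1)$, define
$$R=R_s:=\frac{2\sqrt s}{1-s},\qquad \Lambda=\Lambda_s:=2+K(1-s),$$
$$A(s):=\frac{\sqrt\nu}{\Lambda\sqrt{\log\Lambda}}\,\frac{s^K}{(1+s)^\nu},\qquad B(s):=\frac1{\sqrt\nu}\Big(\frac{1-s}{1+s}\Big)^{\nu}.$$
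Here $A(s)$ will be the cost of approximating $G$ on $[-R,R]$, and $B(s)$ the cost of neglecting the tails beyond $\pm R$. Put $s_0:=K/(\nu-K)$ if $2K<\nu$, and $s_0:=1$ otherwise.

**Lemma 2 (Weighted approximation).** *Let $\nu\ge2$, $k\ge0$ and $s\in(0,1)$ satisfy*
$$\nu s\le8K(1-s).\tag{5}$$

*(a) Every polynomial $P$ of degree at most $2k+1$ satisfies $\max_{[-R,R]}\phi(G)|P-G|\gtrsim A(s)$.*

*(b) If also $s\le s_0$, some odd polynomial $P$ of degree at most $2k+1$ satisfies*
$$\phi(G)|P-G|\lesssim A(s)\ \text{ on }[-R,R],\qquad(-1)^k(P-G)\ge0\ \text{ on }[R,\infty).$$
*When $s=s_0$, the first inequality holds on all of $\mathbb R$.*

Part (b) uses ideas from weighted potential theory. When $s_0<1$, the number $R_{s_0}$ is the Mhaskar–Rakhmanov–Saff number of $w$ in degree $2k+3$; see Saff and Totik (1997). The device of placing zeros at the centres of mass of an equilibrium measure is taken from Totik (1994) and Totik and Varga (2015).

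For odd $k$, the polynomial in (b) leaves $G$ in the wrong direction. The next result shows that this cannot be repaired.

**Theorem 1 (Odd orders give no gain).** *Let $\nu\ge2$ and let $k$ be even. The infimum in (1) is attained by an odd polynomial $P_{k,\nu}$ of degree exactly $2k+1$. Every other polynomial of degree at most $2k+4$ has a strictly larger maximal error. Consequently,*
$$E_0(\nu)=E_1(\nu)>E_2(\nu)=E_3(\nu)>E_4(\nu)=\cdots.$$

It therefore suffices to consider even orders. Let
$$H(p):=-p\log p-(1-p)\log(1-p),\qquad\chi(p):=H(p)+\log(1-2p).$$
On $(0,1/2)$, the function $\chi$ is concave, positive near $0$, and tends to $-\infty$ at $1/2$. Its unique zero there is $\tau_*=0.1945\ldots$.

**Theorem 2 (The optimal error).** *For all $\nu\ge2$ and all even $k\ge0$,*
$$E_k(\nu)\asymp\max_{0<s<1}\min\{A(s),B(s)\}.\tag{6}$$
*If in addition $k\le\tau_*\nu$, then*
$$E_k(\nu)\asymp\frac1{(k+1)\sqrt{\log(k+2)}}\binom{\nu}{k+1}^{-1}.\tag{7}$$

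The number $\tau_*$ also governs the shape of the best approximation.

**Theorem 3 (The transition).** *Let $\nu\to\infty$, with $k$ even and $k/\nu\to\tau\in(0,\infty)$. Let $s_\tau\in(0,1)$ solve $s^\tau=1-s$. Then*
$$-\frac1\nu\log E_k(\nu)\longrightarrow\kappa(\tau):=\begin{cases}H(\tau),&\tau\le\tau_*,\\[1mm] \log\dfrac{1+s_\tau}{1-s_\tau},&\tau\ge\tau_*.\end{cases}$$
*If $\tau<\tau_*$, then $P_{k,\nu}$ is strictly increasing for all large $\nu$, so $\Psi\circ P_{k,\nu}$ is a survival function. If $\tau>\tau_*$, then for all large $\nu$ it is not monotone.*

This has a consequence for percentage points. Any real root $\lambda$ of $P_{k,\nu}(\lambda)=\Psi^{-1}(\alpha)$ satisfies $|S_\nu(\lambda)-\alpha|\le E_k(\nu)$. In the setting of Theorem 3 and for large $\nu$, the root is unique for every $\alpha\in(0,1)$ if $\tau<\tau_*$, whereas some levels $\alpha$ have several roots if $\tau>\tau_*$.

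For the exact constants, define $g_j$ and $\Theta_n$ by
$$\sqrt{\frac{\log(1+u)}u}=\sum_{j\ge0}g_ju^j=1-\frac u4+\frac{13u^2}{96}-\frac{35u^3}{384}+\cdots,\qquad \Theta_n:=\min_{\substack{Q\text{ monic}\\ \deg Q=n}}\ \max_{\mathbb R}\,|Q|\phi.$$

**Theorem 4 (Exact constants).**

*(a) For fixed even $k$, as $\nu\to\infty$,*
$$E_k(\nu)=E_{k+1}(\nu)\sim\frac{M_k^*}{\nu^{k+1}},\qquad M_k^*:=|g_{k+1}|\,\Theta_{2k+3}>0.$$

*(b) For fixed $\nu\ge2$, as $k\to\infty$,*
$$E_k(\nu)\sim\frac{c_\nu}{\nu}\Big(\frac{\nu\log k}{2k}\Big)^{\nu}.$$

Numerically, $M_0^*\approx0.064$, less than half of the constant $0.1376\ldots$ obtained by matching variances. The inequality $|H_n(x)|e^{-x^2/2}\le\sqrt{2^nn!}$ for Hermite polynomials (Indritz, 1961) gives $M_2^*<0.23$, compared with $0.7581\ldots$.

## 3. Proofs

**Proof of Lemma 1.** The substitution $1+x^2/\nu=(1+y^2)/r$ gives, for $y>0$,
$$T(y)=\frac{c_\nu}2\,w(y)J(y),\qquad J(y):=\int_0^1r^{\nu/2-1}\Big(1-\frac r{1+y^2}\Big)^{-1/2}dr.\tag{8}$$
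In particular,
$$\frac{c_\nu}\nu\,w(y)\le T(y)\le\frac{c_\nu}\nu\,w(y)\sqrt{1+y^{-2}},\qquad y>0.\tag{9}$$

*Step 1: the normal tail.* Let $\mathbb H:=\{\operatorname{Re}z>0\}$ and
$$\Omega:=\{u\in\mathbb C:|\operatorname{Im}u|<\pi/2,\ \operatorname{Re}e^{-u}\ge1/2\}.$$
The set $\Omega$ is closed and has connected complement. Consider the Mills ratio
$$M(z):=\frac{\Psi(z)}{\phi(z)}=\int_0^\infty e^{-zx-x^2/2}\,dx.$$
It has positive real part on $\overline{\mathbb H}$. Indeed, $M(z)=\int_{\mathbb R}\phi(x)(z+ix)^{-1}dx$ in $\mathbb H$, and $\operatorname{Re}\Psi=1/2$ on the imaginary axis. Two integrations by parts show that $zM(z)\to1$ as $z\to\infty$ in $\overline{\mathbb H}$.

Hence the branch $h(z):=z^2/2+\log\sqrt{2\pi}-\operatorname{Log}M(z)$ of $-\log\Psi$ is proper on $\overline{\mathbb H}$. It is injective on this convex set because $h'=1/M$ has positive real part. It maps the imaginary axis onto $\partial\Omega$. Thus $h(\mathbb H)\setminus\Omega$ is nonempty, open and relatively closed in $\mathbb C\setminus\Omega$, so $h(\mathbb H)\supset\mathbb C\setminus\Omega$.

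*Step 2: the Student tail.* Formula (8) extends analytically to $\mathbb H$, where $\operatorname{Re}J>0$. So
$$h_\nu(y):=-\log(c_\nu/2)+\tfrac\nu2\operatorname{Log}(1+y^2)-\operatorname{Log}J(y)$$
is a branch of $-\log T$ on $\mathbb H$. We claim that it omits $\Omega$.

By symmetry, assume $\operatorname{Im}y\ge0$, and let $\theta:=\arg(1+y^2)\in[0,\pi)$. Then $\operatorname{Im}J(y)\le0$, so $\operatorname{Im}h_\nu(y)\ge\nu\theta/2$. If $h_\nu(y)\in\Omega$, it follows that $\nu\theta<\pi$. Write $y=\sinh(\alpha+i\beta)$ with $\alpha>0$ and $0\le\beta<\pi/2$. Then
$$\operatorname{Re}T(y)=\frac12-c_\nu\int_0^\alpha\operatorname{Re}\big[\cosh^{-\nu}(x+i\beta)\big]\,dx.$$
For $0\le x\le\alpha$, we have $\arg\cosh(x+i\beta)=\arctan(\tanh x\tan\beta)\in[0,\theta/2]$. The integrand is therefore positive, so $\operatorname{Re}T(y)<1/2$. This contradicts $h_\nu(y)\in\Omega$.

Thus $G=h^{-1}\circ h_\nu$ is a holomorphic self-map of $\mathbb H$ that is real on $(0,\infty)$. By Nevanlinna's representation (Donoghue, 1974, Chapter II), every such map has the form
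$$by+\int_{[0,\infty)}\frac{y}{t^2+y^2}\,d\tilde\mu(t),\qquad b\ge0,\quad\tilde\mu\ge0.$$
By (9), $G(y)=o(y)$ as $y\to+\infty$, so $b=0$. Near the segment $(-i,i)$ we have $h_\nu=-\operatorname{Log}T$, which maps that segment into $\partial\Omega$. So $G$ has continuous, purely imaginary boundary values there, and Stieltjes inversion gives $\tilde\mu([0,1))=0$. Since $G'(0)=\sqrt{2\pi}\,c_\nu\asymp\sqrt\nu$, we obtain (2).

*Step 3: the estimates.* For $0\le r<1$, put $\gamma(r):=G(ir)/i$. The identity $\Psi\circ G=T$ becomes
$$\int_0^{\gamma(r)}e^{x^2/2}dx=\sqrt{2\pi}\,c_\nu\int_0^r(1-x^2)^{-\frac{\nu+1}2}dx.\tag{10}$$
Let $r\ge1/2$. By (2), $\gamma(r)\ge\gamma(1/2)\asymp\sqrt\nu$, so the left side is $\asymp e^{\gamma^2/2}/\gamma$. The integrand on the right is increasing, so inserting a factor $x$ changes that integral by a factor between $1/8$ and $1$. The integral is therefore $\asymp\nu^{-1}(1-r^2)^{-(\nu-1)/2}$.

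Taking logarithmic derivatives in the exact identity (10) now gives $\gamma\gamma'\asymp\nu/(1-r)$. With $\delta=1-r$, integration yields $\gamma^2\asymp\nu\log(e/\delta)$. Consequently,
$$F(\delta):=\int\frac{d\mu(t)}{(t-1+\delta)^2}\asymp\int\frac{t^2+r^2}{(t^2-r^2)^2}\,d\mu(t)=\frac{\gamma'(r)}{\sqrt\nu}\asymp\frac1{\delta\sqrt{\log(e/\delta)}}.$$
By (2), this also holds for $1/2\le\delta\le1$.

Clearly $\mu([1,1+\delta])\le4\delta^2F(\delta)$. Conversely, for $L\ge1$,
$$F(\delta/L)\le L^2\delta^{-2}\mu([1,1+\delta])+4F(\delta),\qquad \frac{F(\delta/L)}{F(\delta)}\gtrsim\frac L{\sqrt{1+\log L}}.$$
Choosing a universal $L$ for which the ratio exceeds $8$ proves (3).

For $|y|\le1/2$, (2) gives $G'\asymp\sqrt\nu$, so $\phi(G)=|T'|/G'\asymp w$. For $y\ge1/2$, we have $\sqrt\nu\lesssim G(y)\lesssim\sqrt\nu\,y$, and $\phi(G)\asymp GT\asymp Gw/\sqrt\nu$ by (9). This proves (4). ∎

From now on, $m:=k+1$ and $N:=2m+1=2K$. Given nodes $0<\xi_1<\dots<\xi_m$, let
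$$\omega(u):=\prod_{j=1}^m(u-\xi_j^2),\qquad W(y):=y\,\omega(y^2).$$
The unique odd polynomial of degree at most $2k+1$ that agrees with $G$ at the nodes is
$$P(y)=\sqrt\nu\,y\int\frac{1-\omega(y^2)/\omega(-t^2)}{t^2+y^2}\,d\mu(t).$$
It satisfies
$$P-G=(-1)^kWZ,\qquad Z(y):=\sqrt\nu\int\frac{d\mu(t)}{|\omega(-t^2)|\,(t^2+y^2)}>0.\tag{11}$$

**Proof of Lemma 2.** Put $\rho:=\sqrt{1+R^2}=(1+s)/(1-s)$. Condition (5) reads $\nu(\rho-1)\le8N$. Treating $s\le1/2$ and $s>1/2$ separately, it also gives $K(1-s)\ge1/8$. Hence $\Lambda\asymp N/\rho$.

*(a)* Define
$$D(\zeta):=\Big(\frac{1-s}{1+s\zeta^2}\Big)^{\nu+2},\qquad\mathcal L(u):=\frac1{2\pi}\int_0^{2\pi}u(R\cos\theta)\,e^{iN\theta}D(e^{i\theta})\,d\theta.$$
Since $D$ is analytic on the closed unit disc, $\mathcal L$ annihilates polynomials of degree less than $N$. With $y=R\cos\theta$, we have $|D(e^{i\theta})|=w(y)/(1+y^2)$, and the mean of $1/(1+y^2)$ over $\theta$ is $1/\rho$. Therefore
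$$\max_{[-R,R]}w|P-G|\ge\rho\,|\mathcal L(G)|.$$

Let $r=r(t):=R/(t+\sqrt{t^2+R^2})$. The Fourier series
$$\frac y{t^2+y^2}=\frac2{\sqrt{t^2+R^2}}\sum_{j\ge0}(-1)^jr^{2j+1}\cos(2j+1)\theta$$
and (2) give
$$|\mathcal L(G)|=\sqrt\nu\int\frac{r^ND(ir)}{\sqrt{t^2+R^2}}\,d\mu(t),$$
with a positive integrand.

At $t=1$, we have $r=\sqrt s$ and $r^ND(ir)=s^K(1+s)^{-\nu-2}$. Moreover,
$$\Big|\frac{d\log r}{dt}\Big|\le\frac1\rho,\qquad0\le\frac{d\log(r^ND(ir))}{d\log r}\le N+\frac{4\nu s}{1-s}\le17N.$$
The integrand is thus $\gtrsim\rho^{-1}s^K(1+s)^{-\nu}$ on $[1,1+1/\Lambda]$. Now (3) and (4) prove (a).

*(b) Step 1: the equilibrium measure.* On $[-R,R]$, define
$$d\sigma(y):=\frac{v(y)\,dy}{\pi\sqrt{R^2-y^2}},\qquad v(y):=N-\nu+\frac{\nu\rho}{1+y^2}=v(R)+\frac\nu\rho\,\frac{R^2-y^2}{1+y^2}.$$
The condition $s\le s_0$ is equivalent to $v(R)\ge0$, with equality when $s=s_0$. Since
$$v(R\cos\theta)=N+2\nu\sum_{j\ge1}(-s)^j\cos2j\theta,$$
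$\sigma$ is a positive measure of mass $N$.

Write $z=\frac R2(\zeta+\zeta^{-1})$ with $0<|\zeta|\le1$. Integrating the expansion
$$\log|z-R\cos\theta|=\log\frac R{2|\zeta|}-2\operatorname{Re}\sum_{j\ge1}\frac{\zeta^j}j\cos j\theta$$
yields
$$U(z):=\int\log|z-y|\,d\sigma(y)=N\log\frac R{2|\zeta|}+\nu\log|1+s\zeta^2|.$$
The point $z=i$ corresponds to $\zeta=-i\sqrt s$, and $(1-s)^2(1+z^2)=(1+s\zeta^2)(1+s\zeta^{-2})$. It follows that
$$w(y)e^{U(y)-U(i)}=s^K(1+s)^{-\nu},\qquad|y|\le R,\tag{12}$$
$$\big(\log w+U\big)'(y)=\frac{v(y)}{\sqrt{y^2-R^2}},\qquad y>R.\tag{13}$$

If $\rho\le17$, then $1+y^2\asymp1$ on $[-R,R]$. If $\rho>17$, then (5) gives $\nu\le N/2$ and $N/2\le v\le9N$. In both cases, the density of $\sigma$ is
$$\asymp\alpha(R^2-y^2)^{-1/2}+\beta(R^2-y^2)^{1/2}$$
for some $\alpha,\beta\ge0$. Hence $\sigma([0,x])\gtrsim Nx/R$ for $0\le x\le R$. Also, for intervals $I\subset I'\subset[-R,R]$,
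$$\Big(\frac{|I|}{|I'|}\Big)^{3/2}\lesssim\frac{\sigma(I)}{\sigma(I')}\lesssim\Big(\frac{|I|}{|I'|}\Big)^{1/2}.\tag{14}$$
To see (14), rescale to $R=1$ and use $\int_I(1-y^2)^{\pm1/2}dy\asymp|I|\,(|I|+\operatorname{dist}(I,\{-1,1\}))^{\pm1/2}$.

*Step 2: discretization.* Split $[-R,R]$ into consecutive intervals $I_{-m},\dots,I_m$ of $\sigma$-mass one. Let $\xi_j$ be their centres of mass, so that $\xi_{-j}=-\xi_j$. We claim that the corresponding $W$ satisfies
$$|W(y)|\lesssim|W(i)|\,e^{U(y)-U(i)},\qquad y\in\mathbb R.\tag{15}$$
We have $\log|W(z)|-U(z)=\sum_jb_j(z)$, where
$$b_j(z):=\log|z-\xi_j|-\int_{I_j}\log|z-x|\,d\sigma(x).$$
In Taylor's formula at $\xi_j$, the linear term integrates to zero, so
$$|b_j(z)|\le|I_j|^2/\operatorname{dist}(z,I_j)^2.\tag{16}$$

Let $z$ be real or equal to $i$, and let $I_l$ be an interval nearest to $z$. Suppose $|j-l|\ge2$, and let $I'$ be the convex hull of $I_l\cup I_j$. The gap between $I_l$ and $I_j$ carries at least a third of the mass of $I'$. By (14), its length is $\gtrsim|I'|$, whereas $|I_j|\lesssim|j-l|^{-2/3}|I'|$. Thus $|b_j(z)|\lesssim|j-l|^{-4/3}$, which is summable.

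Now suppose $|j-l|\le1$. The lower bound for $\sigma([0,x])$ gives, for every index $j$,
$$\max_{x\in I_j}|x|\lesssim(|j|+1)R/N\lesssim(|j|+1)/\Lambda.\tag{17}$$
So (16) gives $|b_j(i)|\lesssim1$. For real $z$, we need only an upper bound on $b_j(z)$, and (16) provides it unless $\operatorname{dist}(z,I_j)\le|I_j|$. In that case $|z-\xi_j|\le2|I_j|$, and (14) gives
$$b_j(z)\le\log2+\int_0^1\sigma\{x\in I_j:|z-x|<u|I_j|\}\,\frac{du}u\lesssim1.$$
This proves (15).

*Step 3: interpolation.* Let $P$ interpolate $G$ at these nodes. Its sign property follows from (11). Put $n:=\min(m,\lceil\Lambda\rceil)\asymp\Lambda$. By (17), $\xi_1,\dots,\xi_n\lesssim1$. Hence, for $t\ge1$ and a universal $c\in(0,1)$,
$$\Big|\frac{\omega(-t^2)}{\omega(-1)}\Big|=\prod_{j=1}^m\Big(1+\frac{t^2-1}{1+\xi_j^2}\Big)\ge(1+c(t-1))^{2n}\gtrsim(1+\Lambda(t-1))^2.$$
Since $|\omega(-1)|=|W(i)|$, (3) gives
$$(1+y^2)\,Z(y)\,|W(i)|\lesssim\frac{\sqrt\nu}{\Lambda\sqrt{\log\Lambda}}.$$
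Combining this with (4), (11) and (15), we get
$$\phi(G)|P-G|\lesssim\frac{\sqrt\nu}{\Lambda\sqrt{\log\Lambda}}\;w\,e^{U-U(i)}\qquad\text{on }\mathbb R.$$
By (12), the right side equals $A(s)$ on $[-R,R]$. When $s=s_0$, it decreases on $[R,\infty)$ by (13). ∎

**Proof of Theorem 1.** We work in the variable $y$ and first minimize over odd polynomials of degree at most $2k+1$. The polynomial $y$ has maximal error below $1/2$, so a minimizing sequence is bounded on a neighbourhood of $0$. A subsequence therefore converges to a minimizer $P$, with error $\varepsilon<1/2$. This forces $P(y)\to+\infty$ as $y\to+\infty$. Also $\varepsilon>0$, since $G(y)=o(y)$.

Write $\deg P=2d+1$ and $\mathcal E:=T-\Psi\circ P$. The function $\mathcal E$ has the sign of $P-G$, and the set $\mathcal X:=\{y>0:|\mathcal E(y)|=\varepsilon\}$ is nonempty and compact.

No odd polynomial $V$ of degree at most $2k+1$ can have both of the following properties:

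1. $V\mathcal E>0$ on $\mathcal X$.
2. Either $\deg V\le\deg P$, or $V$ has a negative leading coefficient.

Indeed, by the second property, $P-\eta V\ge P/2$ on a fixed half-line $[Y,\infty)$ for all small $\eta>0$. If $Y$ is large, the error of $P-\eta V$ is below $\varepsilon/2$ there. On $[0,Y]$, its error is $\mathcal E-\eta\phi(P)V+O(\eta^2)$. By the first property, this has maximal modulus below $\varepsilon$ for small $\eta$, contradicting minimality.

Let $n$ be the number of sign changes of $\mathcal E$ along $\mathcal X$. Some polynomial $V_0=\pm y\prod_{j=1}^n(y^2-x_j^2)$ has the first property, so $n\ge d+1$. Thus $P$ interpolates $G$ at $d+1$ positive nodes, and (11) applies with $d$ in place of $k$. It shows that $P-G$ has no other positive zero, so $n=d+1$. Since $P-G\to+\infty$, it also shows that $d$ is even and that $\mathcal E(\max\mathcal X)>0$. So $V_0$ has a positive leading coefficient.

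If $d<k$, then $d\le k-2$. For $Y>\max\mathcal X$, the polynomial $(Y^2-y^2)V_0$ then has degree $2d+5\le2k+1$ and has both properties. This is impossible, so $d=k$. We have found nodes and extremal points with
$$0<y_0<\xi_1<y_1<\dots<\xi_m<y_m,\qquad\mathcal E(y_j)=(-1)^{m-j}\varepsilon.\tag{18}$$

Now let $Q$ be any polynomial of degree at most $2k+4$ with maximal error at most $\varepsilon$. Since $\varepsilon<1/2$, we have $Q(y)\to\pm\infty$ as $y\to\pm\infty$. So $\deg Q\le N$, and the coefficient of $y^N$ in $P-Q$ is nonpositive.

List the points $\pm y_j$ as $z_0<\dots<z_N$. By (18) and oddness, $(-1)^{N-j}(P-Q)(z_j)\ge0$. The coefficient of $y^N$ in $P-Q$ equals
$$\sum_{j=0}^N\frac{(P-Q)(z_j)}{\prod_{l\ne j}(z_j-z_l)},$$
and every term is nonnegative. All terms therefore vanish, so $Q=P$.

Finally, $E_{k+2}(\nu)<E_k(\nu)$ because the unique minimizer at order $k+2$ has degree $2k+5$. ∎

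To pass between end points and probabilities, we use three elementary facts. Let $z\ge0$, $z'\in\mathbb R$ and $0<\eta<1$. Put $p:=\Psi(z)$, $d:=|\Psi(z)-\Psi(z')|$ and $\ell:=\phi(z)|z-z'|$. Then
$$d\le(1-\eta)p\ \Longrightarrow\ \ell\le d/\eta,\tag{19}$$
$$\ell\le p/2\ \Longrightarrow\ d\le2\ell,\tag{20}$$
$$z'\ge z\ \Longrightarrow\ d\le\min(p,\ell).\tag{21}$$
The last is clear. For the others, note that $\phi\circ\Psi^{-1}$ is concave on $[0,1]$, symmetric about $1/2$, and zero at the end points. It is therefore at least $\eta\phi(z)$ on $[\eta p,(2-\eta)p]$ and at most $2\phi(z)$ on $[0,2p]$. Integrating $|(\Psi^{-1})'|=1/(\phi\circ\Psi^{-1})$ gives (19) and (20).

**Proof of Theorem 2.** Denote the right side of (6) by $\Delta$.

*Step 1: locating the maximum.* The ratio
$$\frac{A(s)}{B(s)}=\frac\nu{\Lambda\sqrt{\log\Lambda}}\,\frac{s^K}{(1-s)^\nu}$$
increases from $0$ to $\infty$. Let $s_1$ be the point where it equals $1$. Since $B$ decreases, $\Delta=\max_{s\le s_1}A(s)$.

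When $1-s=\frac14\min(1,\nu/K)$, we have $\Lambda\le5\nu/4$ and $s^K\ge e^{-\nu/3}$. The ratio is then at least $\frac45\nu^{-1/2}(4e^{-1/3})^\nu>1$. Thus
$$1-s_1\ge\tfrac14\min(1,\nu/K).$$

It follows that every $s\le s_*:=\min(s_0,s_1)$ satisfies (5). Indeed, if $2K<\nu$, then $\nu s\le2K$ and $1-s\ge1/4$. Otherwise, $8K(1-s)\ge2\min(K,\nu)\ge\nu$.

The function $A$ increases up to $s_0$. If $s_0<s_1$, then $2K<\nu$, so $\Lambda\asymp K$ on $(0,s_1]$, and $s_0$ maximizes $s^K(1+s)^{-\nu}$. In all cases,
$$\Delta\asymp A(s_*).\tag{22}$$

*Step 2: the lower bound.* Under (5), Lemma 2(a) and (19), together with its mirror image for $z\le0$, give
$$E_k(\nu)\ge\min\{(1-\eta)T(R_s),\ c\,\eta A(s)\},\qquad0<\eta<1.\tag{23}$$
By (9), $T(R_s)\gtrsim B(s)$. Taking $s=s_*$ and $\eta=1/2$ gives $E_k(\nu)\gtrsim\Delta$.

*Step 3: the upper bound.* Let $C_1$ be the constant in Lemma 2(b). Choose a universal $C_2\ge1$ such that $C_1B(s)/C_2\le T(R_s)/2$ for all $s$. Let $s_2\le s_1$ solve $C_2A(s_2)=B(s_2)$, and apply Lemma 2(b) with $s=\min(s_0,s_2)$. By (20), the error on $[-R,R]$ is at most $2C_1A(s)\le2C_1\Delta$.

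Since $k$ is even, $P\ge G$ on $[R,\infty)$, so (21) applies there. If $s=s_0$, it bounds the error by $C_1A(s)$.

If $s=s_2<s_0$, it bounds the error by $T(R)$. In this case $s\gtrsim1$. Indeed, $\nu s\le2K$, so if $s\le1/2$ then
$$\frac1{C_2}=\frac{A(s)}{B(s)}\lesssim\frac{\nu s}K\,s^{K-1}e^{2\nu s}\lesssim(e^4s^{1/3})^K.$$
Hence $R\gtrsim1$, and (9) gives $T(R)\lesssim B(s_2)=C_2A(s_2)\le C_2\Delta$. This proves (6).

*Step 4: the range $k\le\tau_*\nu$.* For $\nu\le30$, both sides of (7) are $\asymp1$. Otherwise $p:=K/\nu<1/4$, and
$$A(s_0)\asymp\frac{\sqrt\nu\,e^{-\nu H(p)}}{K\sqrt{\log(K+1)}},\qquad\frac{A(s_0)}{B(s_0)}\lesssim\frac{e^{-\nu\chi(p)}}p.$$
The last quantity is bounded. For $p\le\tau_*$, this follows from $\chi(p)\ge0$, $\nu\ge3/(2p)$ and $\chi(p)/p=\log(1/p)+O(1)$. For $\tau_*<p\le\tau_*+3/(2\nu)$, we have $\nu\chi(p)=O(1)$.

Hence $\Delta\gtrsim A(s_0)$, and (22) gives the reverse inequality. Stirling's formula yields $\sqrt\nu\,e^{-\nu H(K/\nu)}\asymp\binom\nu{k+1}^{-1}$, which proves (7). ∎

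**Proof of Theorem 3.** In this proof, constants may depend on $\tau$, and $\nu$ is large.

*Step 1: the exponent.* Since $\nu^{-1}\log(A(s)/B(s))\to\tau\log s-\log(1-s)$, we have $s_1\to s_\tau$. Also $s_0\to\tau/(1-\tau)$ if $\tau<1/2$, and $s_0\to1$ otherwise. For $\tau<1/2$, the limiting function takes the value $-\chi(\tau)$ at $s=\tau/(1-\tau)$. Therefore $\lim s_0-s_\tau$ has the sign of $\tau-\tau_*$. The formula for $\kappa$ follows from (6) and (22).

*Step 2: the optimal nodes.* Let $P$ be the minimizer in the variable $y$, with error $\varepsilon$ and with points as in (18). Then $P-G=WZ$, and (11) gives
$$Z(0)/(1+y^2)\le Z(y)\le Z(0),\qquad|Z'|\le Z.$$
Define $X$ by $T(X)=2\varepsilon$. By (9), $X\to X_\infty$, where $\frac12\log(1+X_\infty^2)=\kappa(\tau)$. Since $T(y_m)>\varepsilon$, we also have $\limsup y_m\le X_\infty$. From (4), (19) and (21),
$$Z(0)\,w|W|\lesssim\varepsilon\ \text{ on }[-X,X],\qquad Z(0)\,w|W|\gtrsim\varepsilon\ \text{ at }y_m\text{ and }y_{m-2}.\tag{24}$$

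*Step 3: $\tau<\tau_*$.* Take $R$ and $U$ corresponding to $s=s_0$. Since $\chi(\tau)>0$, we can fix $X_1$ with $\lim R<X_1<X_\infty$.

The function $\log|W|-U$ is subharmonic off $[-R,R]$ and bounded near infinity. By the maximum principle, (12), (13) and (24), for $y\ge X_1$,
$$Z(0)\,w(y)|W(y)|\lesssim\varepsilon\exp\Big(-\frac\nu\rho\int_R^y\frac{\sqrt{x^2-R^2}}{1+x^2}\,dx\Big)\le\varepsilon e^{-c\nu}.$$
The second part of (24) then forces $y_m<X_1$.

On $[-X_1,X_1]$, (24) gives $Z(0)|W|\lesssim\varepsilon/w(X_1)\le e^{-c\nu}$. Markov's inequality for the derivative of a polynomial then gives $|P'-G'|\lesssim N^2e^{-c\nu}$ there, whereas $G'=|T'|/\phi(G)\gtrsim\sqrt\nu$ by (4). So $P'>0$ on this interval.

For $y>\xi_m$, each function $W(y)/(t^2+y^2)$ is increasing, and hence so is $P=G+WZ$. Since $\xi_m<X_1$ and $P$ is odd, $P$ is strictly increasing on $\mathbb R$.

*Step 4: $\tau>\tau_*$.* Now choose $s$ so that $R_s=X$, and take the corresponding $U$. Then $s\to s_\tau$ and $\varepsilon=e^{o(\nu)}s^K(1+s)^{-\nu}$. By (3),
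$$Z(0)|W(i)|\ge\sqrt\nu\int t^{-2m-2}\,d\mu(t)\gtrsim m^{-2}.$$
So (12), (24) and the maximum principle show that
$$u_\nu(z):=\nu^{-1}\big(\log|W(z)/W(i)|-U(z)+U(i)\big)\le o(1)$$
uniformly on $\mathbb C$.

These functions vanish at $i$, and they are eventually harmonic near any compact subset of $\mathbb C\setminus[-X_\infty,X_\infty]$. By Harnack's inequality, they tend to zero locally uniformly on that domain, together with their derivatives. By (13), for fixed $x>X_\infty$,
$$\frac1\nu\big(\log(wW)\big)'(x)\longrightarrow\frac{2\tau-1+\sqrt{1+X_\infty^2}\,/(1+x^2)}{\sqrt{x^2-X_\infty^2}}.\tag{25}$$
At $x=X_\infty$, the numerator is $2\tau-2s_\tau/(1+s_\tau)$, which is positive by Step 1. So the limit in (25) tends to $+\infty$ as $x\downarrow X_\infty$.

Suppose that $P$ is monotone, hence increasing, along a subsequence. By (18),
$$T(y_{m-2})-\varepsilon=\Psi(P(y_{m-2}))\ge\Psi(P(y_{m-1}))=T(y_{m-1})+\varepsilon>2\varepsilon.$$
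Thus $T(y_{m-2})>\frac32T(X)$. Since $|T'|\le\nu T$ on $(0,\infty)$ by (9), the interval $I:=[y_{m-2},X]$ has length at least $\nu^{-1}\log(3/2)$.

Factor $W=W_1W_2$ with $W_2(y):=(y-\xi_{m-1})(y-\xi_m)$. All zeros of $W_1$ lie to the left of $I$, so $W_1'/W_1$ decreases on $[y_{m-2},\infty)$. Also $|w'/w|\le\nu$, and $W_2'/W_2$ stays bounded at each fixed $x>X_\infty$. Using (25) and then letting $x\downarrow X_\infty$, we obtain
$$L:=\nu^{-1}\min_I\big(\log(wW_1)\big)'\longrightarrow\infty.$$

By the equivalence of norms on quadratic polynomials, some $y$ in the right half of $I$ satisfies $|W_2(y)|\gtrsim|W_2(y_{m-2})|$. At that point,
$$w(y)|W(y)|\gtrsim(3/2)^{L/2}\,w(y_{m-2})|W(y_{m-2})|.$$
This contradicts (24). ∎

**Proof of Theorem 4.** *(a)* By (9), $G(y)/\sqrt\nu\to\sqrt{\log(1+y^2)}$ for $y>0$. By (2) and Vitali's theorem, $G(y)/\sqrt\nu\to\sum_jg_jy^{2j+1}$ locally uniformly in the unit disc. Set $\widetilde G(a):=G(a/\sqrt\nu)$. Then, locally uniformly in $a$,
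$$\widetilde G(a)\to a,\qquad\frac{\nu^m\,\widetilde G^{(N)}(a)}{N!}\to g_m,\qquad\int t^{-2m-2}\,d\mu(t)\to|g_m|.\tag{26}$$
In particular, $g_m\ne0$ by (3).

By Chebyshev's alternation theorem, the monic polynomial $Q$ attaining $\Theta_N$ is unique, and $Q\phi$ takes the values $\pm\Theta_N$ alternately at points $a_0<\dots<a_N$. So $Q$ is odd and has $N$ simple real zeros.

Let $P$ interpolate $\widetilde G$ at these zeros. By (11) and (26),
$$|P-\widetilde G|\le(|g_m|+o(1))\,\nu^{-m}|Q|\qquad\text{on }\mathbb R.$$
On any fixed interval $[-b,b]$ containing the zeros, the error is therefore at most $(M_k^*+o(1))\nu^{-m}$. For $a\ge b$, we have $P\ge\widetilde G$, so (4) and (21) bound the error by a constant times
$$\nu^{-m}|Q(a)|(1+a^2/\nu)^{1-\nu/2}.$$
For large $b$, this is at most $M_k^*\nu^{-m}$, uniformly in $a\ge b$ and $\nu\ge4(N+1)$. This proves the upper bound.

For the lower bound, we use divided differences. Since $Q[a_0,\dots,a_N]=1$, alternation gives, for every function $u$,
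$$\Theta_N\,|u[a_0,\dots,a_N]|\le\max_j\phi(a_j)|u(a_j)|.$$
Take $u=\widetilde G-P_{k,\nu}$. By (26), the left side is $(M_k^*+o(1))\nu^{-m}$. Since $E_k(\nu)\to0$, the mean value theorem shows that the right side is at most $(1+o(1))E_k(\nu)$. Together with Theorem 1, this proves (a).

*(b)* By Theorem 1, we may take $k$ even. Fix $\beta>0$ and let $s=1-\beta K^{-1}\log K$. For large $k$, (5) holds and $s_0=1$. Moreover, using (9),
$$A(s)=k^{-\beta+o(1)},\qquad T(R_s)\sim\frac{c_\nu}\nu\Big(\frac{\beta\log k}{2k}\Big)^\nu.$$

If $\beta<\nu$, then (23) gives $E_k(\nu)\ge(1-\eta)T(R_s)$ for each fixed $\eta\in(0,1)$ and all large $k$. If $\beta>\nu$, then $A(s)=o(T(R_s))$, so Lemma 2(b), (20) and (21) give $E_k(\nu)\le T(R_s)$ for all large $k$. Letting $\beta\to\nu$ and $\eta\to0$ proves (b). ∎
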